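# One Minimization, One Model: Parameter Lower Bounds for Learning Optimal Policies from Single Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual formulations of reinforcement learning (RL) suggest that an optimal policy can be found as in supervised learning, by minimizing one average loss over logged transitions, with no opposing player and no model. This is possible under deterministic dynamics. We determine its cost under stochastic dynamics. We allow any tame loss (one definable in an o-minimal structure, as the usual losses and networks are), any auxiliary parameters, and any rule for extracting a policy. Suppose the loss is calibrated, so that driving it to its infimum drives the return to its optimum. On MDPs with $S\ge4$ states, $A\ge2$ actions and a known nonconstant state reward, it must then have at least $S(S-3)(A-1)$ parameters. The full transition model has $S(S-1)A$ parameters and suffices, whereas a min-max objective needs only $2SA$. We also show that a single binary decision can require $\Omega(S^2)$ parameters, and that it can require $\Omega(S)$ even when a Bellman-complete value class with 17 parameters is available. These two bounds also hold when only the exact minimizers of a tame loss must be correct.

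## 1 Introduction

Off-policy RL algorithms usually do something more complicated than minimizing a loss. They regress on targets that are held fixed, or they solve a game between two function approximators. Sikchi et al. (2024) show that many of these algorithms arise from two duals of one convex program. The first dual, `dual-Q`, is a max-min problem. The second, `dual-V`, is a single unconstrained minimization over $S$ numbers.

There is an obstacle to using `dual-V` as a supervised loss. It places an expectation over the next state inside a nonlinear function, while a logged transition supplies only one next state. For stochastic dynamics, Sikchi et al. therefore add a $Q$-network and a stop-gradient, and the single minimization is lost. One may hope to recover it with a better divergence, a few auxiliary networks or a better policy extraction rule. The hope is reasonable because RL only needs the right actions, and biased values can still rank actions correctly.

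We ask how many parameters are needed by *any* single minimization over single transitions that yields optimal policies.

Our *first* contribution is an asymptotically sharp answer. Every tame calibrated objective has at least $S(S-3)(A-1)$ parameters, even when the reward is a known nonconstant function of the state (Theorem 1). As $S,A\to\infty$, this is a $1-o(1)$ fraction of the model. Moreover, on an open set of MDPs, a minimizer fixes that many independent linear functionals of the transition kernel. Table 1 compares this with the alternatives.

*Second*, we show that bias alone does not explain the obstruction. We give a calibrated loss with $2n+1$ parameters for a decision that depends on $n^2+2n$ unknown probabilities in three stages (Proposition 2). Its estimates are biased, but its decision is correct. With a fourth stage, one decision requires $(n-1)(n-2)$ parameters in any tame objective whose minimizers exist and decide correctly (Theorem 2).

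*Third*, a small value class does not remove the cost. Under the same requirement, a family with one decision and a 17-parameter Bellman-complete value class needs $\Omega(S)$ parameters (Theorem 3).

| Objective | One sample contains | Dynamics | Parameters |
|---|---|---|---|
| Minimization | one transition | deterministic | at most $SA$ |
| Minimization | two independent next states | stochastic | at most $SA$ |
| Min-max | one transition | stochastic | at most $2SA$ |
| Minimization (model fitting) | one transition | stochastic | at most $S(S-1)A$ |
| **Any tame minimization** | **one transition** | **stochastic** | **at least $S(S-3)(A-1)$** |

*Table 1: Sizes of calibrated objectives for policy optimization. The first four rows are standard (Proposition 1). The last is Theorem 1.*

## 2 Related Work

**Losses for Off-Policy RL.** Temporal-difference updates are generally not gradients (Barnard, 1993), and unbiased residual gradients use two independent next states (Baird, 1995). A second player avoids this double sampling (Antos et al., 2008; Dai et al., 2018). Dual methods (Nachum and Dai, 2020) meet the same difficulty. They accept or control a bias (Lee et al., 2021; Bas-Serrano et al., 2021), or use semi-gradients (Sikchi et al., 2024). Sutton and Barto (2018, §11.6) and Duan et al. (2021) give negative results about the Bellman error. These concern a specified criterion and leave open whether another loss could give the right policy.

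**Dimension of Surrogate Losses.** The closest framework is elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021), which asks how many parameters a loss needs to recover a statistic. Using several observations can reduce this number (Casalaina-Martin et al., 2017). For discrete decisions, Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension of *convex* losses by showing that decision regions contain no large affine sets. In RL, the kernels with a given $Q^*$ form an affine set of codimension at most $SA$, so that argument stops at $SA$. Our bound has order $S^2A$ and does not need convexity. We borrow the description of a loss through its optimal risk from Savage (1971). The use of convex level sets and of symmetric second derivatives goes back to Osband (1985); see also Fissler and Ziegel (2016).

**Recovering Models from Values and Policies.** Letcher et al. (2026) and Batra (2026) study when collections of value functions or optimal actions identify the dynamics. Here there is one reward, and an optimal policy can be written in about $S\log_2A$ bits. The need for a model comes from the form of the training objective.

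## 3 Preliminaries

We consider finite MDPs with $S$ states, $A$ actions, reward $r$, discount $\gamma\in(0,1)$, initial distribution $d_0$ and transition kernel $p$. Let $d^\pi$ be the normalized discounted visitation distribution of a stationary policy $\pi$. Write $J_p(\pi)=\mathbb E_{d^\pi}[r]$ and $J_p^*=\max_\pi J_p(\pi)$. We use the performance difference identity

$$J_p(\pi)-J_p(\pi')=\mathbb E_{(s,a)\sim d^\pi}\big[Q^{\pi'}(s,a)-V^{\pi'}(s)\big].\tag{1}$$

A logged transition has $(s,a)\sim d^O$ and $s'\sim p(\cdot|s,a)$, where $d^O$ is fixed and has full support. Only $p$ is unknown. The designer of the objective may use $r,\gamma,d_0$ and $d^O$, which only strengthens our lower bounds.

### 3.1 Dual RL as a Single Minimization

The `dual-V` problem of Sikchi et al. (2024) is

$$\min_V\ (1-\gamma)\mathbb E_{d_0}[V]+\alpha\,\mathbb E_{d^O}\Big[f_+^*\Big(\big(r(s,a)+\gamma\,\mathbb E_{s'}[V(s')]-V(s)\big)/\alpha\Big)\Big].\tag{2}$$

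Here $f_+^*$ is the conjugate, over nonnegative arguments, of the regularizer $f$. The hinge $f_+^*(z)=C\max(z,0)$ corresponds to the constraint $d^\pi\le Cd^O$. This constraint is vacuous for large $C$, so (2) includes unregularized RL.

Under deterministic dynamics, (2) is the expectation of a loss on one transition. Under stochastic dynamics, moving $\mathbb E_{s'}$ outside $f_+^*$ changes the problem.

## 4 A Unified Perspective on Single-Minimization Objectives

We now define a class that contains the sampled form of (2), squared residual losses and model fitting. All proofs are in the appendix.

### 4.1 Objectives and Their Correctness

**Definition 1.** An *objective with $k$ parameters* consists of a nonempty set $U\subseteq\mathbb R^k$, a real loss $\ell(u;s,a,s')$, and an arbitrary map $u\mapsto\pi_u$ from $U$ to policies. Its risk is

$$R_p(u)=\mathbb E_{(s,a)\sim d^O,\ s'\sim p(\cdot|s,a)}[\ell(u;s,a,s')].$$

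We require $R_p^*=\inf_uR_p(u)>-\infty$ for every kernel $p$. The objective is *tame* if $U$ and $\ell$ are definable in an o-minimal expansion of the real field.

The vector $u$ collects the weights of all networks being trained. Tame losses include everything built from finitely many arithmetic operations, exponentials, logarithms, case distinctions, and suprema or infima over sets built in the same way (Wilkie, 1996). This covers ReLU, tanh, softmax and normalization layers. Some regularity is needed, since otherwise one real number could encode the whole model. We impose none on the policy extraction rule.

**Definition 2.** Let $\mathcal P$ be a set of kernels. An objective is

- *calibrated* on $\mathcal P$ if, for each $p\in\mathcal P$, $R_p(u_t)\to R_p^*$ implies $J_p(\pi_{u_t})\to J_p^*$;
- *exact* on $\mathcal P$ if, for each $p\in\mathcal P$, $R_p$ has a minimizer and every minimizer $u$ satisfies $J_p(\pi_u)=J_p^*$.

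Calibration is the usual requirement on a surrogate loss (Bartlett et al., 2006). It asks for no rate of convergence.

*Remark.* Suppose $U$ is compact, $\ell$ is continuous, and $\pi_u$ is greedy for scores $Q_u$ that are continuous in $u$. If every greedy policy of every minimizer is optimal, then the objective is calibrated. Indeed, along a minimizing sequence, every limit point of $(u_t,\pi_{u_t})$ consists of a minimizer and one of its greedy policies.

The following constructions are standard (Baird, 1995; Antos et al., 2008).

**Proposition 1.** *Some tame objective with $S(S-1)A$ parameters is calibrated on all kernels. On deterministic kernels, $SA$ parameters suffice. On all kernels, $SA$ suffice if the loss receives two independent next states, and $2SA$ suffice for a min-max problem, with calibration referring to the outer minimization.*

### 4.2 Biased Estimates Can Give Correct Decisions

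A *one-decision MDP* has two actions and starts in a state $s_0$. Action 0 pays a known reward and moves to an absorbing sink. Action 1 starts an acyclic process that ends in the sink, possibly after passing through a goal state of reward 1. All other rewards are zero, and the two actions coincide away from $s_0$. In the families below, the listed transition probabilities are positive, and any remaining probability goes to the sink.

In the *three-stage family*, action 1 enters a layer of $n$ states with probabilities $\phi$. It moves to a second layer of $n$ states through a matrix $X$, and then reaches the goal with probabilities $\chi$. Action 0 pays $\gamma^3c$, where $c\in[0,1]$. The best action is determined by the sign of $e=\phi^\top X\chi-c$.

For $\lambda\in[-1,1]$ and $v,w\in[0,1]^n$, consider

$$R_p(\lambda,v,w)=\lambda^2-\lambda(v^\top Xw-c)+(n+1)\big(|v|^2-2v^\top\phi+|w|^2-2w^\top\chi\big).\tag{3}$$

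This expression is affine in $p$, so it is the risk of a loss on single transitions.

**Proposition 2.** *Choose action 1 exactly when $\lambda>0$. Then (3) is a tame objective with $2n+1$ parameters that is calibrated and exact on the three-stage family. Whenever $e\ne0$, every minimizer has $(v,w)\ne(\phi,\chi)$.*

The bias is proportional to $\lambda$, so it vanishes where the decision changes. A lower bound for policies therefore needs more than a proof that estimates are biased.

## 5 Optimal Policies Cost a Model

**Theorem 1.** *Let $S\ge4$ and $A\ge2$, and let the reward be a known nonconstant function of the state. Suppose a tame objective with $k$ parameters is calibrated on some neighborhood of the uniform kernel $p(s'|s,a)=1/S$. Put $k_0=S(S-3)(A-1)$. Then:*

*(a) $k\ge k_0$.*

*(b) For every $p$ in some nonempty open set of kernels, the kernels that share a minimizing sequence with $p$ lie in an affine subspace of codimension at least $k_0$. In particular, so do those that share a minimizer with $p$.*

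Together with Proposition 1, the theorem shows that the smallest tame calibrated objective has $(1-o(1))S^2A$ parameters as $S,A\to\infty$. Part (b) says that these parameters carry the model: kernel space has dimension $S(S-1)A$, and a minimizer leaves at most $S(S-3)+2SA$ of those dimensions undetermined.

**A consequence for dual RL.** No choice of divergence, auxiliary networks and policy extraction turns (2) into a tame calibrated single-transition loss with fewer than $k_0$ parameters. This holds with unlimited data and full coverage.

**Idea of the proof.** Proposition 2 protects one comparison from bias. An MDP contains $S(A-1)$ comparisons with a reference action, and their gaps can lie at unrelated scales. We begin with all actions identical and release one transition row at a time, each at a scale small enough to preserve what earlier steps established. Calibration forces the optimal risk to bend where the new action ties with the reference action. This tie hyperplane rotates as the value function varies. Concavity of the optimal risk then forces $S-3$ additional directions of curvature, and a tame objective needs a parameter for each.

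## 6 The Cost of a Single Decision

Theorem 1 adds up many comparisons. The next two results show that one comparison can already be expensive.

In the *four-stage family*, action 1 passes through three layers of $n$ states. It enters state $i$ of the first layer with probability $\phi_i$. It moves from there to state $j$ of the second layer with probability $(X_1)_{ji}$, and then to state $i'$ of the third with probability $(X_2)_{ji'}$. Finally it reaches the goal with probability $\chi_{i'}$. Each of these transitions has total probability below one. Thus

$$Q^*(s_0,1)=\gamma^4\langle X_1\phi,X_2\chi\rangle .$$

Fix the reward of action 0 so that the actions tie for some member of the family.

**Theorem 2.** *Let $n\ge3$. A tame objective that is calibrated or exact on the four-stage family, which has $S=3n+3$ states, has at least $(n-1)(n-2)$ parameters.*

For function approximation, we use the *polynomial family*. For unknown $\theta\in(0,1)^2$, let

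$$\phi(\theta)=(\theta_1,\theta_1^2,\dots,\theta_1^n,\ \theta_2,\theta_2^2,\dots,\theta_2^n).$$

There are six hubs $h_{ij}$, with $i\in\{1,2\}$ and $j\in\{1,2,3\}$, and each has $2n$ leaves of its own. Action 1 moves to $h_{1j}$ with $j$ uniform. Hub $h_{ij}$ moves to its leaf $l$ with unknown probability $(X_i)_{jl}$, where the row sums are below one. Leaf $l$ succeeds with probability $\phi_l(\theta)$. Success leads to $h_{2j}$ if $i=1$ and to the goal if $i=2$. Thus

$$Q^*(s_0,1)=\tfrac13\gamma^5\langle X_1\phi(\theta),X_2\phi(\theta)\rangle .$$

Again fix the reward of action 0 so that a tie occurs in the family.

**Theorem 3.** *The polynomial family has $S=12n+9$ states. One class with 17 parameters contains $Q^*$ and is closed under the Bellman optimality operator for every member of the family. Hence a min-max problem with 34 parameters is calibrated. However, every tame objective (Definition 1) that is calibrated or exact on the family has at least $n$ parameters.*

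## 7 Conclusion

For tame calibrated objectives on single transitions, finding optimal policies by one minimization takes asymptotically as many parameters as fitting the dynamics. This explains why small dual methods for stochastic environments keep a second player, a stop-gradient or a bias. Asking only for the policy can help with an individual decision, but it does not remove the cost in general.

# Appendix

## A Limitations

The results concern a fixed objective whose policy error must vanish, measured by the unregularized return. Parameter counting cannot give such a bound at a fixed positive accuracy, because a finite net of models can be indexed by one parameter. We prove no bounds on sample size or running time. Losses on whole trajectories or pairs of transitions fall outside Definition 1, as do alternating updates. The factor $A-1$ in Theorem 1 uses calibration. For objectives that are only exact, we prove $\Omega(S^2)$ and leave the dependence on $A$ open.

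## B The Geometry of Tame Objectives

### B.1 A Review of Definable Sets

We use the following standard facts (van den Dries, 1998, Chapters 1, 4, 6 and 7). All sets and maps in this list are definable.

- **(D1)** First-order formulas in definable objects define definable objects. A family of nonempty sets has a definable selection. A point in the closure of a set is the limit of a definable curve in that set.
- **(D2)** Maps do not increase dimension, and injections preserve it. A finite union has the largest dimension of its members. A subset of $\mathbb R^D$ has dimension $D$ exactly when it has interior. For nonempty $E$, $\dim(\overline E\setminus E)<\dim E$.
- **(D3)** The set over which the fibers of a projection have dimension $d$ is definable. If it is nonempty, the union of those fibers has dimension $d$ plus the dimension of that set.
- **(D4)** A map on an open subset of $\mathbb R^D$ is $C^2$ outside a relatively closed set of dimension less than $D$.
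- **(D5)** The image of a $C^1$ map on an open set has dimension equal to the maximal rank of its derivative.

For (D5), one inequality is the constant rank theorem. The other follows by differentiating a definable right inverse on a top-dimensional cell of the image.

### B.2 The Optimal Risk

Let $\xi\mapsto p_\xi$ be an affine family of kernels on a definable open convex set $\Xi$. The function $\xi\mapsto-R_{p_\xi}(u)$ is affine; call its slope $b(u)$. Define

$$G(\xi)=-R^*_{p_\xi},\qquad L=\overline{b(U)}.$$

Then $G$ is finite, convex and definable, and $\dim L\le k$ by (D2).

The *cell* of a subgradient $g\in\partial G(\xi)$ is the convex set

$$\Gamma(g)=\{\xi':G(\xi')=G(\xi)+\langle g,\xi'-\xi\rangle\}=\{\xi':g\in\partial G(\xi')\}.$$

**Lemma 1.** *Suppose $\xi_t\to\xi\in\Xi$ and $\varepsilon_t=R_{p_{\xi_t}}(u_t)-R^*_{p_{\xi_t}}\to0$. Along a subsequence, $b(u_t)$ converges to some $g\in L\cap\partial G(\xi)$. This subsequence is minimizing at every point of $\Gamma(g)$.*

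*Proof.* For every $\xi'\in\Xi$,

$$G(\xi')\ge-R_{p_{\xi'}}(u_t)=G(\xi_t)-\varepsilon_t+\langle b(u_t),\xi'-\xi_t\rangle.$$

Since $G$ is bounded near $\xi$, the slopes are bounded. Along a subsequence with $b(u_t)\to g$, the right side tends to $G(\xi)+\langle g,\xi'-\xi\rangle$. Hence $g\in\partial G(\xi)$, and the limit equals $G(\xi')$ on $\Gamma(g)$. ∎

### B.3 Subgradients along a Tie Surface

Write $\xi=(X,\zeta)$. Let $\zeta(y)$ and $e(X,y)$ be polynomial, with $y\in\mathbb R^m$. Let $T$ be a relatively open part of $\{e=0\}$ on which $\nabla_Xe\ne0$ and $\iota(X,y):=(X,\zeta(y))\in\Xi$.

**Lemma 2.** *Let $G$ be any finite convex function on $\Xi$. Let $g=(g_X,g_\zeta)$ be a $C^1$ map on $T$ with $g(z)\in\partial G(\iota(z))$. At a point of $T$, let $Dg_X$ be the derivative of $g_X$ on the tangent space, and let $W$ be its range. Then:*

*(a) The projection of $\ker Dg_X$ to the $y$-coordinates has dimension at least $m-1$.*

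*(b) The space $\{\Delta\in W^\perp:(\Delta,0)\in\ker Dg_X\}$ has codimension at most 2 in $W^\perp$.*

*Proof.* For tangent vectors $a,a'$, put $B(a,a')=\langle Dg\,a,D\iota\,a'\rangle$. Monotonicity of subgradients gives $B(a,a)\ge0$. The two subgradient inequalities between nearby points show that $G\circ\iota$ has differential $\langle g,D\iota\,\cdot\rangle$ on $T$. It is therefore $C^2$. In a chart, its Hessian is $B+\langle g,D^2\iota\rangle$, so $B$ is symmetric.

Let $E=\{(\Delta,0):\Delta\perp\nabla_Xe\}$, and let $E'$ be its $B$-orthogonal space within the tangent space. Since $B(a,(\Delta,0))=\langle Dg_Xa,\Delta\rangle$,

$$E'=\{a:Dg_Xa\in\operatorname{span}\nabla_Xe\}.$$

Hence $\ker Dg_X$ has codimension at most one in $E'$.

By Cauchy–Schwarz, each functional $B(a,\cdot)$ vanishes on the null space of $B|_E$. So it agrees on $E$ with $B(a_0,\cdot)$ for some $a_0\in E$. Thus $E+E'$ is the whole tangent space. The tangent space projects onto all $y$-directions and $E$ projects to zero. Therefore $E'$ projects onto all $y$-directions, which proves (a).

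If $\Delta\in W^\perp$ and $\Delta\perp\nabla_Xe$, then $B(a,(\Delta,0))=0$ for all $a$. By symmetry, $(\Delta,0)\in E'$. One further linear condition puts it in $\ker Dg_X$, which proves (b). ∎

We use (a) in the following form. If $g$ is definable and $Dg_X$ has constant rank, each nonempty fiber of $g_X$ is a manifold with tangent space $\ker Dg_X$. Its projection to $y$ then has dimension at least $m-1$.

## C Proof of Theorem 1

### C.1 Releasing One Transition Row

**Lemma 3.** *Let $m\ge1$ and $n\ge0$. Let $v:\mathbb R^m\to\mathbb R^{m+1}$ be an affine injection whose first coordinate is a nonzero constant. Let $F(w,x,y)$ be definable and convex on an open convex set $\Omega\subseteq\mathbb R^n\times\mathbb R^{m+1}\times\mathbb R^m$. Within $\Omega$, put*

$$T=\{\langle x,v(y)\rangle=0\},\qquad N=\{\langle x,v(y)\rangle<0\}.$$

*Assume:*

*(i) For some $(w^0,0,y^0)\in\Omega$, the function $F(\cdot,0,y^0)$ is $C^2$ with positive definite Hessian near $w^0$.*

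*(ii) At every point of $T$, some subgradient of $F$ has a cell disjoint from $N$.*

*Then $N$ contains a point near which $F$ is $C^2$ and at which its Hessian in $(w,x)$ has rank at least $n+m-1$.*

*Proof.* Write $X=(w,x)$ and

$$M=\{\nabla_XF(z):z\in N,\ F\text{ is }C^2\text{ near }z\}.$$

For a positive semidefinite Hessian $H$, the range of $H_{Xy}$ is contained in that of $H_{XX}$. So the derivative of $z\mapsto\nabla_XF(z)$ has the same rank as $H_{XX}$. By (D5), it suffices to prove $\dim M\ge n+m-1$.

**Step 1: a regular piece of $T$.** Solving for the first coordinate of $x$ shows that $T$ is a smooth graph. Its coordinates are $(w,\eta)$, where $\eta\in\mathbb R^{2m}$ collects $y$ and the other coordinates of $x$. By (D1), choose subgradients $g(z)$ as in (ii) definably.

Let $Z$ be the exceptional set for $F$ in (D4), so $\dim Z\le\dim T$. By (D2), the set $\overline{Z\setminus T}\cap T$ has dimension less than $\dim T$. Remove it from $T$, together with the exceptional set for $g$. This leaves a dense open definable set $T^\circ\subseteq T$ on which $g$ is $C^1$. Near each point of $T^\circ$, the function $F$ is $C^2$ off $T$. Changing $w$ does not leave $T$, so $g_w=\nabla_wF$ on $T^\circ$.

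We claim that $D_wg_w$ is positive definite somewhere on $T^\circ$. This is vacuous if $n=0$. Otherwise, suppose it is singular everywhere.

Take small balls $B$ around $w^0$ and $B'$ around $\eta^0$, the coordinate of $(0,y^0)$. By (D3), for a dense definable set of $\eta\in B'$, the set $\{w\in B:(w,\eta)\notin T^\circ\}$ has dimension less than $n$. Choose a definable curve $\eta(t)$ in this dense set that tends to $\eta^0$ as $t\downarrow0$. Put

$$E=\{(t,g_w(w,\eta(t))):0<t<1,\ w\in B\}.$$

By (D2) and (D5), each fiber over $t$ has dimension at most $n-1$. So $\dim E\le n$, and $\dim(\overline E\setminus E)\le n-1$.

For fixed $w$, the subgradients $g(w,\eta(t))$ stay bounded as $t\downarrow0$, and their limit points lie in $\partial F(w,0,y^0)$. Hence $\overline E\setminus E$ contains $\{0\}\times\nabla_wF(B,0,y^0)$. This set has dimension $n$ by (i), a contradiction. The claim follows.

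Within the open set where $D_wg_w\succ0$, choose a point where $Dg_X$ has maximal rank. A small ball $O\subseteq\Omega$ around it has three properties:

- $F$ is $C^2$ on $O\setminus T$;
- $g$ is $C^1$ and $Dg_X$ has constant rank on $O\cap T$;
- $\nabla^2_{ww}F\succ0$ on $O\cap T$.

**Step 2: the normal to the tie is a limit of gradient differences.** Fix $z=(w,x,y)\in O\cap T$ and write $g_X(z)=(\sigma,\tau)$. Define

$$M_\sigma=\{\tau':(\sigma,\tau')\in M\},\qquad C_{\sigma,\tau}=\overline{\{\kappa(\tau-\tau'):\kappa>0,\ \tau'\in M_\sigma\}}.$$

We show that $v:=v(y)$ lies in $C_{\sigma,\tau}$.

Take a closed ball around $X$ whose product with $\{y\}$ lies in $O$. On it, define

$$h(X')=F(X',y)-F(X,y)-\langle(\sigma,\tau),X'-X\rangle\ge0.$$

If $h(w',x')=0$, then $(w',x',y)$ lies in the cell of $g(z)$, so $\langle x',v\rangle\ge0$.

Put $P=x-v$. For $\varepsilon>0$, let $X_\varepsilon=(w_\varepsilon,x_\varepsilon)$ minimize $|x'-P|^2$ over the points of the ball with $h\le\varepsilon$. The feasible set contains a neighborhood of $X$, so $|x_\varepsilon-P|<|v|$. Since $\langle P,v\rangle=-|v|^2$, it follows that $\langle x_\varepsilon,v\rangle<0$. Thus $(X_\varepsilon,y)\in O\cap N$, where $F$ is $C^2$.

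Any limit point $(w',x')$ of $X_\varepsilon$ as $\varepsilon\downarrow0$ has $h=0$. It therefore satisfies $\langle x'-P,v\rangle\ge|v|^2$ and $|x'-P|\le|v|$, which force $x'=x$. Strict convexity in $w$ on $O\cap T$ then forces $w'=w$. So $X_\varepsilon\to X$, and the ball constraint is inactive for small $\varepsilon$.

Slater's condition holds because $h(X)=0<\varepsilon$. There is therefore a multiplier $\mu\ge0$ with

$$2(0,x_\varepsilon-P)+\mu\nabla h(X_\varepsilon)=0.$$

Since $x_\varepsilon-P\to v\ne0$, we have $\mu>0$ for small $\varepsilon$. Hence $\nabla_wF(X_\varepsilon,y)=\sigma$, so $\tau_\varepsilon=\nabla_xF(X_\varepsilon,y)$ lies in $M_\sigma$. Finally,

$$\tfrac\mu2(\tau-\tau_\varepsilon)=x_\varepsilon-P\longrightarrow v.$$

**Step 3: counting dimensions.** Fix $(\sigma,\tau)\in g_X(O\cap T)$, and let $Y$ be the projection to $y$ of its fiber. Lemma 2(a), with $\zeta(y)=y$, gives $\dim Y\ge m-1$.

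By Step 2, $C_{\sigma,\tau}$ contains $\kappa v(y)$ for all $\kappa>0$ and $y\in Y$. The map $(\kappa,y)\mapsto\kappa v(y)$ is injective, so

$$m\le\dim Y+1\le\dim C_{\sigma,\tau}\le\dim M_\sigma+1.$$

This holds for every $\sigma\in g_w(O\cap T)$. That set has dimension $n$ because $\nabla^2_{ww}F\succ0$. By (D3), $\dim M\ge n+m-1$. ∎

### C.2 The Family of MDPs

Label the states so that $\rho=r(1)-r(2)\ne0$, and label the actions $0,\dots,A-1$. Put $m=S-2$. Enumerate the pairs $(s,a)$ with $a\ge1$ as $(s_i,a_i)$ for $i=1,\dots,K$, where $K=S(A-1)$.

The parameters are $y=(y_3,\dots,y_S)\in\mathbb R^m$ and vectors $x_1,\dots,x_K\in\mathbb R^{m+1}$ indexed by the states other than 2. Set $y_1=y_2=0$. With $\nu$ the uniform distribution and $\delta_s$ the point mass at $s$, define

$$p(\cdot|s,0)=\nu+y_s(\delta_1-\delta_2),\qquad p(\cdot|s_i,a_i)=p(\cdot|s_i,0)+\sum_{s\ne2}x_{i,s}(\delta_s-\delta_2).$$

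Let $\xi=(x_1,\dots,x_K,y)$ range over an open cube $\Xi$ around zero. Take the cube small enough that calibration holds and all transition probabilities are at least $1/(2S)$. Then $d^\pi(s)\ge\gamma/(2S)$ for all $\pi$ and $s$.

Let $\pi_0$ always choose action 0, and let $V=V^{\pi_0}$. The Bellman equation reads

$$V(s)=r(s)+\gamma\langle\nu,V\rangle+\gamma y_s\big(V(1)-V(2)\big).$$

Hence $V(1)-V(2)=\rho$ and $V(s)-V(2)=r(s)-r(2)+\gamma\rho y_s$. The map $v(y)=(V(s)-V(2))_{s\ne2}$ therefore satisfies the hypothesis of Lemma 3. The advantage of pair $i$ under $\pi_0$ is

$$e_i=\gamma\langle x_i,v(y)\rangle.$$

Define

$$\Xi_j=\{\xi:x_i=0\text{ for }i>j\},\qquad N_j=\{\xi\in\Xi_j:e_1,\dots,e_j<0\}.$$

On $\Xi_j$, every pair $i>j$ is an exact copy of action 0 at its state.

**Lemma 4.** *If $\xi\in\Xi_j$ and $e_j(\xi)=0$, then some $g\in\partial G(\xi)$ has $\Gamma(g)\cap N_j=\varnothing$.*

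*Proof.* Perturb $x_j$ in the direction $v(y)$ to obtain $\xi_t\to\xi$ in $\Xi_j$ with $e_j(\xi_t)>0$. At $\xi_t$ we have $V^{\pi_0}\ne V^*$. So there is a state at which action 0 and all its copies are strictly suboptimal.

By (1) and the lower bound on visitation, every policy sufficiently close to optimal at $\xi_t$ satisfies

$$\sum_{i\le j}\pi(a_i|s_i)\ge\tfrac12.\tag{4}$$

By calibration, choose $u_t$ with excess risk at most $1/t$ at $\xi_t$ such that $\pi_{u_t}$ satisfies (4). Take the subsequence and the subgradient $g$ given by Lemma 1.

Suppose $\xi'\in\Gamma(g)\cap N_j$. Then the subsequence is minimizing at $\xi'$. But (1) and (4) give

$$J_{p_{\xi'}}(\pi_{u_t})\le J_{p_{\xi'}}(\pi_0)-\frac{\gamma}{4S}\min_{i\le j}|e_i(\xi')|$$

for every $t$, contradicting calibration. ∎

### C.3 The Induction

*Proof of Theorem 1(a).* We prove the following for $j=0,\dots,K$.

> There are a point $\xi^j\in N_j$ and a set $I_j$ of $j(m-1)$ coordinates among $x_1,\dots,x_j$ such that $G$, as a function of these coordinates alone, is $C^2$ with positive definite Hessian near $\xi^j$.

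For $j=0$, take $\xi^0=0$. Suppose the statement holds for $j-1$. Let $w$ denote the coordinates in $I_{j-1}$, and put $x=x_j$. Let $F(w,x,y)$ be $G$ with all other coordinates frozen at $\xi^{j-1}$. Restrict it to a ball around that point on which $e_1,\dots,e_{j-1}<0$.

The induction hypothesis gives assumption (i) of Lemma 3. The set $N$ of that lemma is contained in $N_j$. Restricting the subgradients of Lemma 4 to $(w,x,y)$ therefore gives assumption (ii).

Lemma 3 yields $\xi^j\in N_j$ at which the Hessian in $(w,x)$ has rank at least $j(m-1)$. A positive semidefinite matrix of at least this rank has a positive definite principal submatrix of this size. Its coordinates form $I_j$, which completes the induction.

For $j=K$ we have $|I_K|=K(m-1)=k_0$. By the inverse function theorem, the gradients of $G$ in these coordinates fill an open subset of $\mathbb R^{k_0}$. Each such gradient is the projection of every subgradient of $G$ at the same point. By Lemma 1, one of those subgradients lies in $L$. Therefore $k\ge\dim L\ge k_0$. ∎

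*Proof of Theorem 1(b).* Consider $\widetilde G(p)=-R_p^*$ on the relative interior of the set of all kernels. By (D4), it is $C^2$ on a dense open definable set $C$.

At each $p_\xi$, some limit of gradients from $C$ is a subgradient of $\widetilde G$. Hence a linear image of $\overline{\nabla\widetilde G(C)}$ contains the open subset of $\mathbb R^{k_0}$ found above. By (D2) and (D5), $\nabla^2\widetilde G$ has rank at least $k_0$ on a nonempty open set.

Take $p$ in this set, and suppose one sequence is minimizing for both $p$ and $p'$. Since risks are affine in the kernel, $\widetilde G$ is at least its linear interpolation on the segment $[p,p']$. Convexity gives equality. The second derivative at $p$ along this segment is zero, so $p'-p\in\ker\nabla^2\widetilde G(p)$. ∎

## D Proofs of Theorems 2 and 3

### D.1 A Bound for One Comparison

Both families have the following form. The kernel is affine in $(X,\zeta)$, which ranges over a product $\Xi$ of open convex polytopes. Here $X=(X_1,X_2)$ is a pair of matrices with $q$ rows each. The family consists of the points $(X,\zeta(y))$, where $\zeta$ is polynomial and $y$ ranges over an open polytope in $\mathbb R^m$. The advantage of action 1 over action 0 at $s_0$ is a fixed positive multiple of

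$$e(X,y)=\langle X_1\phi(y),X_2\chi(y)\rangle-c,$$

with $\phi,\chi$ polynomial. The tie surface $T=\{e=0\}$ is nonempty. All entries are positive, so $\nabla_Xe\ne0$.

**Lemma 5.** *Suppose every definable set of values of $y$ with dimension at least $m-1$ contains points $y_1,\dots,y_t$ for which both $(\phi(y_i))_i$ and $(\chi(y_i))_i$ are linearly independent. Then a tame objective that is calibrated or exact on the family has $k\ge t(q-2)$.*

*Proof.* **Step 1: one-sided cells.** Fix a point of $T$ and a minimizing sequence there. In the exact case, take a constant sequence at a minimizer. Pass to a subsequence along which one fixed action has probability at least $1/2$ at $s_0$.

Lemma 1 gives a subgradient in $L$ whose cell contains no member of the family at which that action is strictly worse. So on the members of the family in this cell, either $e\ge0$ throughout or $e\le0$ throughout.

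This condition on the subgradient is definable. By (D1), we can select such subgradients $g\in L$ definably on $T$. Restrict to an open piece of $T$ on which $g$ is $C^1$ and both $g_X$ and $(g_X,y)$ have constant rank. By the constant rank theorem, we may shrink the piece so that the range of $Dg_X$ depends only on the value of $g_X$.

Fix one fiber $\Phi$ of $g_X$, and let $W$ be this common range. By (D2) and (D5), $\dim W\le\dim L\le k$. By Lemma 2(a), the projection $Y$ of $\Phi$ to $y$ has dimension at least $m-1$.

**Step 2: a sign constraint.** Fix $(X,y)\in\Phi$, and abbreviate $\phi=\phi(y)$ and $\chi=\chi(y)$. Suppose $(\Delta,0)\in\ker Dg_X$. Since $(g_X,y)$ has constant rank, there is a $C^1$ curve $(X(\varepsilon),y)$ in $\Phi$ with $X(0)=X$ and $X'(0)=\Delta$.

The function $G(\cdot,\zeta(y))$ has the common subgradient $g_X$ at $X$ and $X(\varepsilon)$. Both points, and hence their midpoint, lie in the cell of $g(X,y)$. Write $\delta=X(\varepsilon)-X$. Since $e$ vanishes at both endpoints,

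$$e(X+\delta/2,\,y)=-\tfrac14\langle\delta_1\phi,\delta_2\chi\rangle.$$

Divide by $\varepsilon^2$ and let $\varepsilon\to0$. By Step 1, the quadratic form $\langle\Delta_1\phi,\Delta_2\chi\rangle$ is semidefinite on $\{\Delta:(\Delta,0)\in\ker Dg_X\}$.

**Step 3: counting dimensions.** The form $(a,b)\mapsto\langle a,b\rangle$ on $\mathbb R^q\times\mathbb R^q$ has signature $(q,q)$. A subspace on which it is semidefinite therefore has dimension at most $q$. By Step 2 and Lemma 2(b), the image of $W^\perp$ under $\Delta\mapsto(\Delta_1\phi,\Delta_2\chi)$ has dimension at most $q+2$.

The vectors $(a,b)$ orthogonal to this image form a space of dimension at least $q-2$. Each of them satisfies $(a\phi^\top,b\chi^\top)\in W$. Thus, for every $y\in Y$, the space $W$ meets

$$E_y=\{(a\,\phi(y)^\top,\ b\,\chi(y)^\top):a,b\in\mathbb R^q\}$$

in dimension at least $q-2$. Choose $y_1,\dots,y_t\in Y$ as in the hypothesis. The spaces $E_{y_i}$ form a direct sum, so $k\ge\dim W\ge t(q-2)$. ∎

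### D.2 The Two Families

*Proof of Theorem 2.* Take $q=n$ and $y=\zeta=(\phi,\chi)$, so $m=2n$. Let $Y$ be definable with $\dim Y\ge2n-1$.

Suppose $i\le n-2$ suitable points have been chosen. The points whose $\phi$ or $\chi$ lies in the span of the corresponding earlier vectors form a set of dimension at most $n+i\le2n-2$. So another suitable point exists in $Y$. Lemma 5 applies with $t=n-1$. ∎

*Proof of Theorem 3.* Take $q=3$, $y=\theta$ and $\zeta=\phi=\chi=\phi(\theta)$. In the ambient affine family, the leaf success probabilities $\zeta$ range over $(0,1)^{2n}$.

On a set of dimension at least one, some coordinate of $\theta$ takes infinitely many values. Choose $n$ points with distinct values of this coordinate. By the Vandermonde determinant, their vectors $\phi(\theta)$ are independent. Lemma 5 gives $k\ge n$.

For the value class, take functions that vanish at the sink and do not depend on the action away from $s_0$. Allow arbitrary values for the two actions at $s_0$, the six hubs and the goal. At leaf $l$ of hub $h_{ij}$, use the value $c_{ij}\phi_l(\vartheta)$, with $c_{ij}\in\mathbb R$ and $\vartheta\in(0,1)^2$. This gives $2+6+1+6+2=17$ parameters.

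The Bellman backup at that leaf is $\gamma\phi_l(\theta)$ times the value of the state reached on success. This has the required form with $\vartheta=\theta$, and so does $Q^*$. The backup at the sink is zero, and the remaining values are unrestricted. The class is therefore Bellman-complete and contains $Q^*$. Using it for both players in (5) below gives the calibrated min-max problem. ∎

## E Proofs for Section 4

*Proof of Proposition 1.* For the first claim, let $u$ be a kernel, let $\ell(u;s,a,s')=|u(\cdot|s,a)-\delta_{s'}|^2$, and let $\pi_u$ be optimal for $u$. The excess risk is $\mathbb E_{d^O}|u(\cdot|s,a)-p(\cdot|s,a)|^2$. Minimizing sequences thus converge to $p$. Calibration follows because $J_p(\pi)$ is continuous in $p$, uniformly in $\pi$.

For the other claims, put $z_Q=r(s,a)+\gamma\max_{a'}Q(s',a')$, and let $\mathcal T$ be the Bellman optimality operator. The mean squared Bellman error $\mathbb E_{d^O}(Q-\mathcal TQ)^2$ equals $\mathbb E(Q-z_Q)^2$ under deterministic dynamics. With two independent next states it equals $\mathbb E[(Q-z_Q)(Q-\tilde z_Q)]$. It also equals

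$$\max_{Q'}\ \mathbb E\big[(Q(s,a)-z_Q)^2-(Q'(s,a)-z_Q)^2\big]\tag{5}$$

whenever $Q'$ ranges over a class containing $\mathcal TQ$.

If this error tends to zero, full support of $d^O$ and contraction of $\mathcal T$ give $Q\to Q^*$. The greedy policies are then eventually optimal. ∎

*Proof of Proposition 2.* Put $\delta^2=|v-\phi|^2+|w-\chi|^2$. The entries of $Xw$ lie in $[0,1]$, and $X^\top\phi$ has $\ell_1$-norm at most one. Hence

$$|v^\top Xw-\phi^\top X\chi|\le\sqrt n\,|v-\phi|+|w-\chi|\le\sqrt{n+1}\,\delta.$$

After adding the constant $(n+1)(|\phi|^2+|\chi|^2)$, the risk is at least

$$-\lambda e+\lambda^2-\sqrt{n+1}\,|\lambda|\delta+(n+1)\delta^2\ \ge\ -\lambda e.$$

At $(\lambda,v,w)=(e/2,\phi,\chi)$, the shifted risk equals $-e^2/4$. A wrong decision has $\lambda e\le0$, so its excess risk is at least $e^2/4$. This proves calibration. Minimizers exist by compactness, so the objective is also exact.

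If $e\ne0$, every minimizer has $\lambda\ne0$. At $(v,w)=(\phi,\chi)$, the derivative of the risk in $v$ is $-\lambda X\chi\ne0$. Here $\phi$ is an interior point of $[0,1]^n$, since its entries are positive and, as in Section 6, we take their sum to be below one. So this point is not a minimizer. ∎
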